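# Causal Edges between Variables That Are Never Measured Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of the same system often record different variables. Analyzed jointly, their conditional independencies can establish an edge between two variables that no study records together. We ask which edges can be established in this way, and how many. Suppose the variables of a causal graph are divided among measurement panels, which may also record auxiliary variables. We show that a direct cause can be established in some such extension if and only if one panel intercepts every other directed path from the cause to the effect. The panels need only two variables in common, whereas a single common variable never establishes an edge across panels. With two common variables, observational data alone can determine any prescribed semi-Markov causal model as a margin, although no two of its variables are measured together. Finally, $m$ experiments on at most three variables each can establish $\Omega(m^{10/9})$ direct causes, polynomially more than the number of pairs they measure. Experiments of bounded size never establish more than $O(m^{21/16})$ edges.

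## 1. Introduction

Evidence that one quantity directly causes another normally comes from measuring the two together. Often this is impossible. An instrument may have few channels, or the quantities may belong to studies that were completed separately.

Joint measurement is not always necessary. The algorithm COmbINE of Triantafillou and Tsamardinos (2014) takes data sets over overlapping variables, obtained under different manipulations, and marks an edge as *solid* when every causal model that fits the data contains it. Their Figure 6 shows data sets over $\{X,Y,W\}$ and $\{X,Z,W\}$ that make the edge between $Y$ and $Z$ solid. Their mass cytometry study predicts a direct link between two proteins that were never measured together. We call such edges *cross edges*.

In that example, two shared variables and six measured pairs yield one cross edge. One might therefore expect the number of solid cross edges to be limited by the size of the overlap, or at least to be linear in the number of measured pairs. We show that neither limit holds.

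1. **Which edges can be established.** Theorem 8 gives an exact graphical criterion. One arrangement of auxiliary variables, chosen without knowledge of the graph and not disclosed to the learner, establishes every edge that meets the criterion. Its panels share just two variables.
2. **Observational data.** A similar arrangement identifies, without manipulations, every DAG in which the parents of each variable lie in one panel (Theorem 9). It follows that any semi-Markov causal model can be identified as a margin (Corollary 10).
3. **How many edges can be established.** For $m$ data sets of at most $k$ variables, with $k\ge3$ fixed, the largest possible number of solid edges lies between $\Omega(m^{10/9})$ and $O(m^{21/16})$ (Theorems 13 and 14).

Two shared variables and three variables per data set are both best possible (Proposition 2). The positive results are existence theorems in the sample limit. They do not say how often cross edges are solid in practice.

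Section 2 discusses earlier work and Section 3 fixes notation. Section 4 proves the first two results and Section 5 proves the third. Section 6 lists open questions. The proposition and the lemmas are proved in Appendix A.

## 2. Related Work

One group of methods computes the causal models that fit several data sets. Tillman et al. (2008), Triantafillou et al. (2010) and Tillman and Spirtes (2011) treat observational data. Hyttinen et al. (2013) and Triantafillou and Tsamardinos (2014) also allow manipulations. Completeness guarantees that such an algorithm finds every invariant edge. Our question is what the set of invariant edges can be.

A second group gives explicit rules for pairs that are not measured together, and is the closest to this work. Tsamardinos et al. (2012) analyze the four-variable example above and test its predictions on real data. Schkoda et al. (2024) consider two data sets that differ in one variable each. From the two marginal graphs, they derive conditions that exclude an edge between these variables and, if the joint graph is a DAG, conditions that establish one. These rules concern one pair at a time. Janzing (2018) studies the related problem of predicting statistical properties of sets that were not observed jointly.

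Other methods gain information from extra assumptions, such as linearity (Hyttinen et al., 2012), identifiable functional models (Dhir and Lee, 2020; Suzuki et al., 2026), or a known temporal order (Bang and Didelez, 2025). We use independence models only. We know of no earlier result in this setting that obtains unboundedly many solid cross edges from two panels with bounded overlap, or superlinearly many from data sets of bounded size.

Several of our tools are borrowed. Certifying ancestry with two independent parents is the Y-structure argument (Mani et al., 2006; see also Claassen and Heskes, 2011). Attaching a gadget to remove the symmetries of a graph goes back to Frucht (1939). The lattice paths of Section 5.1 are a version of the alternation product of Hesse (2003) and Abboud and Bodwin (2017), in the three-dimensional form of Lu et al. (2022). That literature shows that edges cannot be deleted from a given graph. We must also rule out every other graph, using fewer experiments than there are edges. Our upper bound is a reduction to reachability preservers (Abboud and Bodwin, 2018; Bodwin et al., 2023).

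## 3. Mixed Causal Models

### 3.1 Semi-Markov Causal Models

A **semi-Markov causal model** (SMCM) $\mathcal S$ is a graph with directed and bidirected edges and no directed cycle. We write $u\le v$, and call $u$ an **ancestor** of $v$, if $u=v$ or there is a directed path from $u$ to $v$.

An occurrence of a vertex on a walk is a **collider** if both neighboring edges point into it. A **trek** is a walk without colliders. It consists of two directed paths, possibly trivial, that start at one vertex or at the two ends of a bidirected edge. We write $u\sim v$ if a trek joins $u$ and $v$.

Distinct variables $u,v\notin\mathbf Z$ are **m-connected** given $\mathbf Z$ if they are joined by a walk whose colliders all lie in $\mathbf Z$ and whose non-colliders all lie outside $\mathbf Z$. Otherwise we write $u\perp v\mid\mathbf Z$. This agrees with the usual definition by paths (Koster, 2002). In particular, $\sim$ is marginal dependence. We use three consequences of the definition.

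* **(T1)** If $u\sim v$ and $v\le w$, then $u\sim w$.
* **(T2)** If $u\perp v\mid\mathbf Z$, every trek between $u$ and $v$ meets $\mathbf Z$. Hence every common ancestor of $u$ and $v$ is an ancestor of a member of $\mathbf Z$.
* **(T3)** Replace each bidirected edge by a hidden common parent. Let $\mathbf T$ be the set of vertices that have a directed path to $v$ avoiding $\mathbf Z$. If no member of $\mathbf T$ is an ancestor of a member of $\mathbf Z\cup\{u\}$, then $u\perp v\mid\mathbf Z$.

For (T3), follow a connecting walk from $v$ to its first collider, or to $u$ if there is none. This part is a trek, and its top is a member of $\mathbf T$ of the excluded kind.

### 3.2 Latent projections

The **latent projection** $\mathcal S[\mathbf V]$ is an SMCM over $\mathbf V$. It has an edge $u\to v$ if $\mathcal S$ has a directed path from $u$ to $v$ with no interior vertex in $\mathbf V$. For $u\ne v$, it has an edge $u\leftrightarrow v$ if $\mathcal S$ has a trek into both $u$ and $v$ with no interior vertex in $\mathbf V$. We call such a path or trek a **witness** of the edge.

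Latent projection preserves ancestry and m-separation among the variables in $\mathbf V$, and $(\mathcal S[\mathbf V])[\mathbf V']=\mathcal S[\mathbf V']$ for $\mathbf V'\subseteq\mathbf V$ (see Richardson et al., 2023).

### 3.3 Manipulations and consistent models

Manipulating a set $\mathbf I$ deletes all edges into its members and gives the graph $\mathcal S^{\mathbf I}$. A **design** is a list of pairs $(\mathbf O_i,\mathbf I_i)$ with $\mathbf I_i\subset\mathbf O_i$. The true model $\mathcal S$ is an SMCM over $\mathbf O=\bigcup_i\mathbf O_i$. Data set $i$ reveals which m-separations among $\mathbf O_i$ hold in $\mathcal S^{\mathbf I_i}$. This is the faithful, large-sample setting of Triantafillou and Tsamardinos (2014). We call $\mathbf O_i$ a **panel**. One panel may be measured under several manipulations.

**Definition 1.** An SMCM over $\mathbf O$ is **consistent** if it agrees with $\mathcal S$ on every data set. An adjacency is **solid** if every consistent SMCM has it. A directed edge is **forced** if every consistent SMCM contains it. An edge is a **cross edge** if no panel contains both of its ends.

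Manipulating measured variables commutes with latent projection. Thus any $\mathcal S'$ with $\mathcal S'[\mathbf O_i]=\mathcal S[\mathbf O_i]$ for all $i$ is consistent. Throughout, $\le'$ and $\sim'$ refer to $\mathcal S'$, and the unprimed symbols refer to $\mathcal S$.

## 4. Learning causal structure across panels that share two variables

We first record when no cross edge can be learned. We then construct auxiliary variables that let two shared variables tie the panels together, and derive the two identification theorems.

### 4.1 Designs without solid cross edges

**Proposition 2.** The following hold for every true model and all manipulations.

(a) Suppose $\mathbf O=\mathbf V_1\cup\mathbf V_2$, $|\mathbf V_1\cap\mathbf V_2|\le1$, and every panel lies in $\mathbf V_1$ or in $\mathbf V_2$. Then no edge between $\mathbf V_1\setminus\mathbf V_2$ and $\mathbf V_2\setminus\mathbf V_1$ is solid.

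(b) If every panel has at most two variables, no cross edge is solid.

*Proof.* See Appendix A. ∎

### 4.2 The auxiliary graph

Let $\mathbf U$ be a set of $n\ge2$ variables, partitioned into $\mathbf U_1,\dots,\mathbf U_N$ with $N\ge2$. We build a graph $\mathcal R$ that depends only on this partition.

**Lanes.** Put $r=2n$, and take $2r+2$ indices $\lambda_1,\dots,\lambda_r,\ \mu_0,\dots,\mu_r,\ \nu$. For each index $\ell$, **lane** $\ell$ is a directed path of new variables
$$g_\ell^1\to\cdots\to g_\ell^N\to a_\ell\to b_\ell^1\to\cdots\to b_\ell^N .$$
Write $\mathbf G^i=\{g^i_\ell\}_\ell$, $\mathbf A=\{a_\ell\}_\ell$ and $\mathbf B^i=\{b^i_\ell\}_\ell$.

**Shared variables.** Add variables $X$ and $W$, and the edges $a_\ell\to X$ and $b^N_\ell\to W$ for every $\ell$.

**Attachment.** Distribute $\lambda_1,\dots,\lambda_r$ among the members of $\mathbf U$, two to each. For each lane $\ell$ of $y$, add $y\to g^1_\ell$.

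**Confounding.** Add $g^1_\ell\leftrightarrow g^1_{\ell'}$ for the following pairs $\{\ell,\ell'\}$:
$$\{\nu,\mu_j\}\quad(0\le j\le r),\qquad \{\mu_{j-1},\mu_j\}\ \text{ and }\ \{\mu_j,\lambda_j\}\quad(1\le j\le r).$$

**Instruments.** Call the members of $\mathbf U$ and the lane variables **core** variables. Give each core variable $u$ two new parents $p_u$ and $p'_u$, its **instruments**, which have no other edges.

**Panels.** Panel $\mathbf O_i$ contains $\mathbf U_i$, $\mathbf G^i$, $\mathbf B^i$, $X$ and $W$. Panel $\mathbf O_1$ also contains $\mathbf A$. Each instrument lies in the panel of its child.

There are $O(Nn)$ variables, and $\mathbf O_i\cap\mathbf O_j=\{X,W\}$ for $i\ne j$.

For the rest of this subsection, $\mathcal D$ is any SMCM over $\mathbf U$ and $\mathcal S=\mathcal D\cup\mathcal R$. We write $\mathbf{Pa}(y)$ for the parents of $y$ in $\mathcal D$. A set $\mathbf P$ of core variables **screens** a variable $t\notin\mathbf P$ if, for every $z\in\mathbf P$, the following hold in $\mathcal S$:

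* there is a directed path from $z$ to $t$ with no other vertex in $\mathbf P$;
* $p_z\perp t\mid\mathbf P$.

**Lemma 3.** Let $y\in\mathbf U$ have lanes $\ell,\ell'$, and let $1\le i\le N$. In $\mathcal S$:

(a) $X\perp W\mid\mathbf A$ and $X\perp W\mid\mathbf B^i$.

(b) $b^i_\ell\perp b^i_{\ell'}\mid y$.

(c) Each of $\mathbf A$ and $\mathbf G^i$ screens both $X$ and $W$. The set $\{y\}$ screens every variable on a lane of $y$.

(d) There is a graph $\Delta$ on the lanes, with no nontrivial automorphism, such that variables on distinct lanes are joined by a trek exactly when their lanes are adjacent in $\Delta$.

(e) Suppose $\mathcal D$ is a DAG and $t$ lies on a lane of $y$. Then $\mathbf{Pa}(y)$ screens $t$. Moreover, $t'\perp t\mid\mathbf{Pa}(y)$ whenever $t'$ lies on a lane of some $x\in\mathbf U$ with $y\not\le x$.

Now let $\mathcal S'$ be any SMCM that agrees with $\mathcal S$ on the unmanipulated panels. It is not assumed to contain $\mathcal R$. Lemma 4 states what one panel reveals about $\mathcal S'$.

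**Lemma 4.** (a) If $u$ is a core variable, $v$ lies in the same panel, and $u\le'v$, then $u\le v$.

Suppose next that $\mathbf P$ screens $t$, that $\mathbf P\cup\{t\}$ lies in one panel, and that $z\in\mathbf P$.

(b) $\mathcal S'$ has no trek from $z$ to $t$ that points into $z$ and meets $\mathbf P$ only at its first vertex.

(c) $\mathcal S'$ has a directed path from $z$ to $t$ with no other vertex in $\mathbf P$.

Lemma 5 is the central step. Every panel must account for the same dependence between $X$ and $W$, and a counting argument then matches the lanes of different panels. The matching preserves $\Delta$, so it is the true one.

**Lemma 5.** For every lane $\ell$ and every $i$, we have $g^i_\ell\le'a_\ell\le'b^i_\ell$.

Lemma 6 carries this information from the lanes back to $\mathbf U$.

**Lemma 6.** Let $y\in\mathbf U$ have lanes $\ell,\ell'$, and let $1\le i\le N$.

(a) If $w$ is a core variable and $w\le'y$, then $w\in\mathbf U$ and $w\le y$.

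(b) $\mathcal S'$ has a directed path from $y$ to $b^i_\ell$, and no such path meets $\mathbf U_i\setminus\{y\}$.

(c) If two directed paths of $\mathcal S'$ lead from one variable to $g^i_\ell$ and to $g^i_{\ell'}$, then $y$ lies on one of them.

(d) Suppose that $u\le v$ implies $u\le'v$ for all $u,v\in\mathbf U$. Then every directed path of $\mathcal S'$ with both ends in $\mathbf U$ stays in $\mathbf U$.

*Proofs of Lemmas 3–6.* See Appendix A. ∎

### 4.3 A criterion for forced edges

**Definition 7.** An edge $z\to y$ of $\mathcal D$ is **exposed** if, for some $i$, every other directed path from $z$ to $y$ in $\mathcal D$ has an interior vertex in $\mathbf U_i$.

The part $\mathbf U_i$ need not contain $z$ or $y$. An edge with no alternative directed path is always exposed.

**Theorem 8.** Fix a partition $\mathbf U_1,\dots,\mathbf U_N$ of $\mathbf U$.

**Necessity.** Let the true model contain $\mathcal D$ as a subgraph, and let each panel meet $\mathbf U$ in a subset of a single part. Then, whatever the other variables, overlaps and manipulations, every forced edge of $\mathcal D$ is exposed.

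**Sufficiency.** There are a graph $\mathcal R^+$ on $O(N^2n)$ variables and a design, both depending only on the partition, with the following properties. The design uses $N$ panels, with $\mathbf O_i\cap\mathbf U=\mathbf U_i$ and $\mathbf O_i\cap\mathbf O_j=\{X,W\}$ for $i\neq j$. For every SMCM $\mathcal D$ over $\mathbf U$, if the true model is $\mathcal D\cup\mathcal R^+$, then every exposed edge of $\mathcal D$ is forced.

*Proof. Necessity.* Suppose $z\to y$ is not exposed. For each panel, there is another directed path from $z$ to $y$ whose interior avoids that panel. This path can replace the edge in any witness for the projection onto that panel. Deleting $z\to y$ therefore changes none of these projections, and leaves a consistent SMCM.

*Sufficiency.* For each $x\in\mathbf U$ and each $i$, add a new variable $s^i_x$ with an edge $s^i_x\to x$. Let $\mathbf U_i^+=\mathbf U_i\cup\{s^i_x:x\in\mathbf U\}$, and let $\mathbf U^+$ be the union of these sets. The graph $\mathcal R^+$ consists of the new edges and the auxiliary graph for $\mathbf U^+_1,\dots,\mathbf U^+_N$. Lemmas 3–6 apply to the enlarged model $\mathcal D^+$ over $\mathbf U^+$.

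Measure each panel with no manipulation, with each single variable manipulated, and with each set of all but one of its variables manipulated. Let $\mathcal S'$ be consistent. When $\mathbf O_i\setminus\{v\}$ is manipulated, a variable $u$ in that set is dependent on $v$ exactly when the projection onto $\mathbf O_i$ contains $u\to v$. So $\mathcal S[\mathbf O_i]$ and $\mathcal S'[\mathbf O_i]$ have the same directed edges. This gives:

> **(M)** For $u,v\in\mathbf O_i$ and $\mathbf Z\subseteq\mathbf O_i$, there is a directed path from $u$ to $v$ avoiding $\mathbf Z$ in $\mathcal S'$ if and only if there is one in $\mathcal S$.

One direction extends to paths that end in another panel:

> **(L)** Let $u\in\mathbf U^+_i$, $v\in\mathbf U^+$ and $\mathbf Z\subseteq\mathbf U^+_i$. If $\mathcal D^+$ has a directed path from $u$ to $v$ avoiding $\mathbf Z$, then so does $\mathcal S'$.

Indeed, the path extends to $g^i_\ell$ and to $g^i_{\ell'}$, where $\ell,\ell'$ are the lanes of $v$. Apply (M) to both extensions, and then apply Lemma 6(c). Taking $\mathbf Z=\emptyset$ in (L) verifies the hypothesis of Lemma 6(d).

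Now let $z\to y$ be exposed by $\mathbf U_i$. Put $\mathbf Z=\mathbf U_i\setminus\{z,y\}$ and $s=s^i_z$. For $v\in\mathbf U^+$, write $b^j(v)$ for the variable $b^j_\ell$ on a fixed lane $\ell$ of $v$. By (L), $\mathcal S'$ has a directed path $Q$ from $s$ to $y$ avoiding $\mathbf Z$.

We claim that $Q$ contains $z$. Let $z\in\mathbf U_j$. Manipulating $z$ cuts the only edge from $s$ into $\mathbf U$, so $b^j(s)$ and $b^j(y)$ are marginally independent in $\mathcal S^{\{z\}}$. If $Q$ avoided $z$, Lemma 6(b) would extend it to a trek between these two variables that avoids $z$. This trek would survive in $\mathcal S'^{\{z\}}$, contradicting consistency.

Suppose that $Q$ has a vertex $w$ strictly between $z$ and $y$. By Lemma 6(d), $w\in\mathbf U^+$. By Lemma 6(a), $z\le w$, so $w\in\mathbf U$. Using $Q$, (L) and Lemma 6(b), we find two directed paths in $\mathcal S'$ that avoid $\mathbf Z$:
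$$s\to\cdots\to w\to\cdots\to b^i(w),\qquad s^i_w\to\cdots\to w\to\cdots\to y\to\cdots\to b^i(y).$$
By (M), $\mathcal S$ has directed paths with the same ends that avoid $\mathbf Z$. The first contains a path of $\mathcal D$ from $z$ to $w$, and the second contains one from $w$ to $y$. Together they give a directed path from $z$ to $y$ through $w$ with no interior vertex in $\mathbf U_i$. This contradicts exposure. Hence $z\to y$ is an edge of $Q$, and so of $\mathcal S'$. ∎

### 4.4 Identification from observational data

The next theorem uses no manipulations. It also establishes the absence of edges and of confounding.

**Theorem 9.** Let $\mathcal D$ be a DAG over $\mathbf U$ in which each set $\mathbf{Pa}(y)$ lies in a single part, not necessarily the part of $y$. Let the true model be $\mathcal D\cup\mathcal R$, and measure each panel of Section 4.2 once, without manipulation. Then, for every consistent $\mathcal S'$, both $\mathcal S'[\mathbf U]$ and the subgraph of $\mathcal S'$ induced on $\mathbf U$ equal $\mathcal D$.

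*Proof.* The induced subgraph is contained in $\mathcal S'[\mathbf U]$, so two inclusions suffice.

*Every edge of $\mathcal S'[\mathbf U]$ is in $\mathcal D$.* Name its ends $x$ and $y$ so that $y\not\le x$, and let $\pi$ be a witness. Put $\mathbf P=\mathbf{Pa}(y)$, choose $i$ with $\mathbf P\subseteq\mathbf U_i$, and let $\ell$ be a lane of $y$. By Lemma 6(b), we can extend $\pi$ from $y$ to $b^i_\ell$ by a directed path that avoids $\mathbf P$.

If $x\notin\mathbf P$, extend $\pi$ in the same way from $x$ to $b^i_\kappa$, where $\kappa$ is a lane of $x$. The resulting trek avoids $\mathbf P$, contrary to Lemma 3(e) and (T2). So $x\in\mathbf P$. Since $\mathbf P$ screens $b^i_\ell$, Lemma 4(b) shows that $\pi$ does not point into $x$. The edge is therefore $x\to y$, which is in $\mathcal D$.

*Every edge $z\to y$ of $\mathcal D$ is in $\mathcal S'$.* Let $\mathbf P=\mathbf{Pa}(y)\subseteq\mathbf U_i$, and let $\ell,\ell'$ be the lanes of $y$. By Lemmas 3(e) and 4(c), $\mathcal S'$ has directed paths from $z$ to $g^i_\ell$ and to $g^i_{\ell'}$ with no other vertex in $\mathbf P$. By Lemma 6(c), one of them contains $y$. Thus $\mathcal S'$ has a directed path $Q$ from $z$ to $y$ with no other vertex in $\mathbf P$.

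Such a path exists for every edge of $\mathcal D$, so Lemma 6(d) applies and $Q$ stays in $\mathbf U$. By the first inclusion, the last edge of $Q$ starts in $\mathbf P$. It must therefore be $z\to y$. ∎

For example, take two parts of equal size, and let $\mathcal D$ be any set of edges from $\mathbf U_1$ to $\mathbf U_2$. Two observational data sets over $O(n)$ variables, only two of them shared, then decide all $n^2/4$ of these pairs. In particular, a constant fraction of all pairs of variables can be forced cross edges.

**Corollary 10.** Let $\mathcal H$ be any SMCM over $\mathbf V$, with $e$ edges, and let $\mathbf V_1,\dots,\mathbf V_N$ be any partition of $\mathbf V$ with $N\ge2$. There are a true model on $O(N(|\mathbf V|+e))$ variables and $N$ observational data sets, with $\mathbf O_i\cap\mathbf V=\mathbf V_i$ and $\mathbf O_i\cap\mathbf O_j=\{X,W\}$ for $i\ne j$, such that every consistent $\mathcal S'$ has $\mathcal S'[\mathbf V]=\mathcal H$.

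*Proof.* Using fresh variables for each edge, replace $u\to v$ by $u\to c\to v$, and replace $u\leftrightarrow v$ by $u\leftarrow c'\leftarrow h\to c\to v$. Put $c$ and $h$ in the part of $v$, and $c'$ in the part of $u$. The resulting DAG $\mathcal D$ has $\mathcal D[\mathbf V]=\mathcal H$. Each new variable has at most one parent, and each old variable has all its parents in its own part. Apply Theorem 9 and project onto $\mathbf V$. ∎

If the parts are singletons, no two variables of $\mathcal H$ are measured together.

## 5. The number of edges established by small experiments

The panels of Section 4 are large. We now bound their size. Then $m$ data sets measure only $O(m)$ pairs and answer only $O(m)$ independence queries.

### 5.1 A superlinear lower bound

We use two kinds of experiment.

* Experiment $(u,v)$ measures $\{u,v\}$ and manipulates $u$. It reveals whether $u\le v$.
* Experiment $(u,v\mid w)$ measures $\{u,v,w\}$ and manipulates $u$ and $w$. The marginal dependence of $u$ and $v$ reveals whether some directed path from $u$ to $v$ avoids $w$.

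Each experiment must help to establish many edges. One experiment of the first kind will require a long path to exist. One of the second kind will require many such paths to visit the same variable.

**Routes.** Fix $d\ge2$, put $L=2d$, and write $[q]=\{1,\dots,q\}$. For $j\in[L]$ and $\gamma\in[d]$, let
$$\varphi_j(\gamma)=\begin{cases}(\gamma,0,\gamma^2)&j\text{ odd},\\(0,\gamma,\gamma^2)&j\text{ even}.\end{cases}$$
A **route** is given by a point $x_0\in[d^2]\times[d^2]\times[d^3]$ and two labels $\alpha,\beta\in[d]$. Put $\gamma_j=\alpha$ for odd $j$ and $\gamma_j=\beta$ for even $j$, and let $x_j=x_{j-1}+\varphi_j(\gamma_j)$. All these points lie in the box $\Lambda=[2d^2]\times[2d^2]\times[3d^3]$, which has $12d^7$ points.

The route's **step** of level $j$ is the triple $e_j=(j,x_{j-1},\gamma_j)$. It starts at $x_{j-1}$ and ends at $x_j$. Its four **coordinates** are those of $(x_{j-1},\gamma_j)$. Different routes may share a step. There are $d^9$ routes and at most $24d^9$ steps.

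For a step $e=(j,x,\gamma)$ and a label $\delta\in[d]$, define
$$z(e)=x+\sum_{\substack{j\le h\le L\\ h-j\text{ even}}}\varphi_h(\gamma),\qquad \psi_j(\delta)=\sum_{\substack{j\le h\le L\\ h-j\text{ odd}}}\varphi_h(\delta).$$
Every route through $e$ ends at $z(e)+\psi_j(\delta)$ for some $\delta$. The point $z(e)$ lies coordinatewise between $x$ and this endpoint, so $z(e)\in\Lambda$.

**The true model.** The DAG $\mathcal S$ has a variable for each step, and a **route edge** $e_{j-1}\to e_j$ for each two consecutive steps of a route. Two consecutive steps determine their route, so there are $(2d-1)d^9$ route edges. The other variables are listed below, with $j\in[L]$, $x,z\in\Lambda$, $c\in[4]$ and $q\in[3d^3]$.

| Upstream variable | Its children |
|---|---|
| $s_{j,x}$, for $j\ge2$ | the steps of level $j-1$ that end at $x$ |
| $\sigma_{j,c,q}$ | the steps of level $j$ whose $c$-th coordinate is $q$ |
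| $\sigma$ | all steps |

| Downstream variable | Its parents |
|---|---|
| $f_x$ | the steps of level $L$ that end at $x$ |
| $t_{j,z}$, for $j\ge2$ | the $f_x$ with $x=z+\psi_j(\delta)$ for some $\delta\in[d]$ |
| $\tau_{j,c,q}$ | the steps of level $j$ whose $c$-th coordinate is $q$ |
| $\tau$ | all steps |

**The design.** Perform the following experiments.

* **E1.** $(u,v)$ for every edge $u\to v$ of $\mathcal S$ that is not a route edge.
* **E2.** $(\sigma,u)$ for every upstream $u\ne\sigma$, and $(v,\tau)$ for every downstream $v\ne\tau$.
* **E3.** $(\sigma_{j,c,q},\tau_{j',c,q'})$ for all $j,j',c,q,q'$.
* **E4.** $(e_1,f_{x_L})$ for every route.
* **E5.** $(s_{j,x},t_{j,z(e)}\mid e)$ for every step $e=(j,x,\gamma)$ with $j\ge2$.

Each step meets at most twelve edges that are not route edges, and at most $L|\Lambda|d=24d^9$ edges enter the variables $t_{j,z}$. So E1, E4 and E5 contain $O(d^9)$ experiments, while E2 and E3 contain $O(d^8)$. No experiment measures two steps, so every route edge is a cross edge.

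**Lemma 11.** For every step $e=(j,x,\gamma)$ with $j\ge2$, every directed path of $\mathcal S$ from $s_{j,x}$ to $t_{j,z(e)}$ contains $e$.

**Lemma 12.** Let $\mathcal S'$ be consistent.

(a) In $\mathcal S'$, no step is an ancestor of an upstream variable, and no downstream variable is an ancestor of a step.

(b) If $e\ne e'$ are steps and $e\le'e'$, then $e$ has lower level than $e'$.

*Proofs of Lemmas 11 and 12.* See Appendix A. ∎

**Theorem 13.** For all large $m$, there are a DAG and a design of at most $m$ experiments, each measuring at most three variables, with $\Omega(m^{10/9})$ forced cross edges.

*Proof.* It suffices to show that all route edges are forced, since we may take $d$ to be a small constant multiple of $m^{1/9}$.

Let $\mathcal S'$ be consistent. Fix a route with steps $e_1,\dots,e_L$, and put $f=f_{x_L}$. By E4, $e_1\le'f$. Suppose that $e_{j-1}\le'f$ for some $2\le j\le L$. By E1,
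$$s_{j,x_{j-1}}\ \le'\ e_{j-1}\ \le'\ f\ \le'\ t_{j,z(e_j)}.$$
Thus $\mathcal S'$ has a directed path through these four variables in this order. By Lemma 11 and E5, the path contains $e_j$. By Lemma 12, $e_j$ comes neither before $e_{j-1}$ nor after $f$. So $e_{j-1}\le'e_j\le'f$, and by induction this holds for every $j\ge2$.

Now take a directed path of $\mathcal S'$ from $e_{j-1}$ to $e_j$. By Lemma 12(a), any interior vertex is a step. By Lemma 12(b), its level lies strictly between $j-1$ and $j$, which is impossible. The path is therefore the edge $e_{j-1}\to e_j$. ∎

### 5.2 An upper bound

Given a directed graph and $p$ ordered pairs of vertices, a **reachability preserver** is a subgraph that keeps a directed path for every pair that had one. Let $\rho(n,p)$ be the least number of edges that always suffices for at most $n$ vertices and at most $p$ pairs. Bodwin et al. (2023), improving on Abboud and Bodwin (2018), proved that
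$$\rho(n,p)=O\big(n^{3/4}p^{1/2}+n^{5/8}p^{11/16}+n+p\big).$$

**Theorem 14.** For every true SMCM, a design of $m$ data sets with at most $k$ variables each has at most $\rho(km,2k^3m)+2k^3m$ solid edges. For fixed $k$, this is $O(m^{21/16})$.

*Proof.* We find a consistent subgraph of $\mathcal S$ with at most this many edges. Fix a topological order of the variables, of which there are at most $km$.

For each $i$, choose a witness for every edge of $\mathcal S[\mathbf O_i]$. These witnesses consist of at most $\binom k2$ bidirected edges and at most $3\binom k2$ directed paths. None of the paths has an interior vertex in $\mathbf O_i$.

On each path, mark an edge $u\to v$ if the closed interval from $u$ to $v$ in the order contains a member of $\mathbf O_i$. Each member marks at most one edge of the path. Removing the marked edges leaves at most $k+1$ nontrivial subpaths. Each spans an interval disjoint from $\mathbf O_i$, so *every* directed path with the same two ends avoids $\mathbf O_i$.

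Over all $i$, these subpaths give at most $2k^3m$ pairs of ends. Take a smallest reachability preserver for these pairs in the directed part of $\mathcal S$. Add the marked edges and the chosen bidirected edges, which number at most $2k^3m$, and call the result $\mathcal S'$.

Each chosen witness can be rerouted in $\mathcal S'$, one subpath at a time, and remains a witness. Since $\mathcal S'\subseteq\mathcal S$, it follows that $\mathcal S'[\mathbf O_i]=\mathcal S[\mathbf O_i]$ for all $i$. So $\mathcal S'$ is consistent and contains every solid adjacency. ∎

## 6. Conclusions and Future Work

Solid cross edges first appear with two shared variables and with three variables per data set. We have shown that each of these minimal resources already permits strong conclusions. With suitable private variables, two shared variables can establish every direct cause that any larger overlap could establish. Three-variable experiments can establish polynomially more edges than the number of pairs they measure.

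Three questions remain open. We have not determined the exact exponent between $10/9$ and $21/16$. We do not know which other overlap patterns, such as those in which any two panels share at most one variable, admit an analogue of Corollary 10. Finally, Lemma 5 conditions on sets whose size grows with $n$. A version with bounded conditioning sets would be a step toward using this inference on finite samples.

## Appendix A.

**Proof of Proposition 2.**

(a) Let $\mathcal S'$ be the union of $\mathcal S[\mathbf V_1]$ and $\mathcal S[\mathbf V_2]$. Every directed edge of $\mathcal S'$ respects ancestry in $\mathcal S$, so $\mathcal S'$ is acyclic. A walk can leave or enter $\mathbf V_1$ only at the common vertex. So no witness between distinct members of $\mathbf V_1$ leaves $\mathbf V_1$, and $\mathcal S'[\mathbf V_1]=\mathcal S[\mathbf V_1]$. The same holds for $\mathbf V_2$. Thus $\mathcal S'$ is consistent, and it has none of the edges in question.

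(b) Let $\mathcal S'$ be the union of the graphs $\mathcal S[\mathbf O_i]$. It is acyclic as in (a), and it has no cross edge. Replacing edges by witnesses shows that $u\le'v$ implies $u\le v$, and that $u\sim'v$ implies $u\sim v$. Both converses hold when $\{u,v\}$ is a panel. A data set on two variables reveals at most one of these relations, so $\mathcal S'$ is consistent. ∎

**Proof of Lemma 3.** The directed paths required for screening are present by construction. All the separations follow from (T3), as we now check.

For $v\in\{X,W\}$ and $\mathbf Z\in\{\mathbf A,\mathbf G^i\}$, and also for $v=W$ and $\mathbf Z=\mathbf B^i$, the set $\mathbf T$ contains only $v$, lane variables after $\mathbf Z$, and their instruments. None of these is an ancestor of a member of $\mathbf Z$ or of an instrument of such a member. This gives the first claim of (c). For $(v,\mathbf Z)=(X,\mathbf A)$ none is an ancestor of $W$, and for $(v,\mathbf Z)=(W,\mathbf B^i)$ none is an ancestor of $X$. This gives (a).

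Next let $v$ lie on the lane $\lambda_j$ of $y$, and let $\mathbf Z=\{y\}$. Then $\mathbf T$ contains only variables on $\lambda_j$, their instruments, and the hidden parent shared with $\mu_j$. Their proper descendants lie on $\lambda_j$, on $\mu_j$, or in $\{X,W\}$. This gives (b) and the second claim of (c).

If $\mathcal D$ is a DAG and $\mathbf Z=\mathbf{Pa}(y)$, then $\mathbf T$ gains only $y$ and its instruments. These are not ancestors of a parent of $y$, of an instrument of such a parent, or of $t'$. This gives (e).

For (d), no lane variable, and no instrument of one, is an ancestor of a variable on another lane. Hence variables on distinct lanes are joined by a trek exactly when the first variables of those lanes are. Let $\Delta$ record this relation. It consists of the confounded pairs listed in Section 4.2 and some pairs among $\lambda_1,\dots,\lambda_r$.

In $\Delta$, the lane $\nu$ has degree $r+1$, each $\lambda_j$ has degree at most $r$, and each $\mu_j$ has degree at most $4\le r$. So every automorphism fixes $\nu$. The neighbors of $\nu$ induce the path $\mu_0,\dots,\mu_r$, whose ends have degrees 2 and 3 in $\Delta$. So every $\mu_j$ is fixed. Finally, $\lambda_j$ is the only neighbor of $\mu_j$ outside these fixed lanes, so it is fixed too. ∎

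**Proof of Lemma 4.** In $\mathcal S$, an instrument of $u$ is joined by a trek to another variable $v$ exactly when $u\le v$. Within a panel, $\sim$ and $\sim'$ coincide.

(a) Choose an instrument $p\ne v$ of $u$. Then $p\sim'u$, so $p\sim'v$ by (T1). Hence $p\sim v$, and so $u\le v$.

(b) Let $\pi$ be a shortest trek of $\mathcal S'$ from $p_z$ to $z$. By (a), no member of $\mathbf P$ is an ancestor of $p_z$ in $\mathcal S'$. In particular, $\pi$ points into $z$.

Suppose $z'\in\mathbf P$ lies on $\pi$. Every vertex of a trek is an ancestor of one of its ends, so $z'\le'z$, and $z'\le z$ by (a). Also $p_z\sim'z'$, which gives $z\le z'$. Hence $z'=z$, and $\pi$ meets $\mathbf P$ only at its end.

Appending a trek of the excluded kind to $\pi$ would give a walk from $p_z$ to $t$ whose only collider is $z$ and whose non-colliders lie outside $\mathbf P$. This contradicts $p_z\perp t\mid\mathbf P$.

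(c) The variables $z$ and $t$ are m-connected given $\mathbf P\setminus\{z\}$ in $\mathcal S$, and hence in $\mathcal S'$. Take a connecting walk from $z$ to $t$ in $\mathcal S'$. Let $\omega$ be its part from the last occurrence of a member $z'$ of $\mathbf P$.

All colliders lie in $\mathbf P$, so $\omega$ is a trek. By (b), it does not point into $z'$, so it is a directed path from $z'$ to $t$. This occurrence of $z'$ is then not a collider. Every occurrence of a member of $\mathbf P\setminus\{z\}$ is a collider, so $z'=z$. ∎

**Proof of Lemma 5.** Fix $i$. By Lemmas 3(c) and 4(c), every member of $\mathbf G^i\cup\mathbf A$ is a common ancestor of $X$ and $W$ in $\mathcal S'$.

Panel 1 reveals that $X\perp W\mid\mathbf A$. By (T2), for each lane $\ell$ there is a lane $\theta(\ell)$ with $g^i_\ell\le'a_{\theta(\ell)}$. Panel $i$ reveals that $X\perp W\mid\mathbf B^i$, so $a_{\theta(\ell)}\le'b^i_\kappa$ for some lane $\kappa$. Lemma 4(a) gives $g^i_\ell\le b^i_\kappa$, and hence $\kappa=\ell$. Thus
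$$g^i_\ell\ \le'\ a_{\theta(\ell)}\ \le'\ b^i_\ell\qquad\text{for every }\ell.$$

If $\theta(\ell)=\theta(\kappa)$, then $g^i_\ell\le'b^i_\kappa$, and again $\kappa=\ell$. So $\theta$ is a permutation of the lanes.

Let $\ell$ and $\kappa$ be adjacent in $\Delta$. Panel $i$ gives $g^i_\ell\sim'g^i_\kappa$, and (T1) gives $a_{\theta(\ell)}\sim'a_{\theta(\kappa)}$. Panel 1 then shows that $\theta(\ell)$ and $\theta(\kappa)$ are adjacent in $\Delta$. A permutation of a finite graph that maps edges to edges is an automorphism. By Lemma 3(d), $\theta$ is the identity. ∎

**Proof of Lemma 6.** Let $y\in\mathbf U_j$. By Lemmas 3(c), 4(c) and 5, for either lane $\kappa$ of $y$ and every $h$,
$$y\ \le'\ g^j_\kappa\ \le'\ a_\kappa\ \le'\ b^h_\kappa. \tag{1}$$
We also use the following property of $\mathcal S$: a core variable that is an ancestor of variables on both lanes of $y$ lies in $\mathbf U$ and is an ancestor of $y$.

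(a) Let $w$ lie in panel $h$. By (1), $w\le'b^h_\ell$ and $w\le'b^h_{\ell'}$. By Lemma 4(a), both relations hold in $\mathcal S$. Hence $w\in\mathbf U$ and $w\le y$.

(b) The path exists by (1). Suppose $v\in\mathbf U_i$ lies on it. Part (a) gives $y\le v$. Lemma 4(a) gives $v\le b^i_\ell$, and hence $v\le y$. So $v=y$.

(c) By Lemma 5, the two paths extend to $b^j_\ell$ and $b^j_{\ell'}$. Together they form a trek, which contains $y$ by Lemma 3(b) and (T2). By (a), neither $g^i_\ell$ nor $g^i_{\ell'}$ is an ancestor of $y$ in $\mathcal S'$. So $y$ lies on one of the original paths.

(d) Let $z\le'w\le'y$, with $z,y\in\mathbf U$. If $w$ is a core variable, then $w\in\mathbf U$ by (a). Since $y\le'a_\ell$, and $a_\ell$ is an ancestor of $X$ and $W$ in $\mathcal S'$, acyclicity excludes $w\in\{X,W\}$.

Finally, suppose $w$ is an instrument of a core variable $u$ in panel $h$. For both lanes $\kappa$ of $z$, relation (1) makes $z$ a common ancestor of $w$ and $b^h_\kappa$ in $\mathcal S'$. So $w\sim b^h_\kappa$, and $u\le b^h_\kappa$. Hence $u\in\mathbf U$ and $u\le z$. By hypothesis, $u\le'z\le'w$. Lemma 4(a) now gives $u\le w$, which is false. ∎

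**Proof of Lemma 11.** Such a path enters a step of level $j-1$ that ends at $x$. It then visits steps of levels $j,\dots,L$, each starting where the previous one ends. The last ends at $z(e)+\psi_j(\delta)$ for some $\delta$. Let $\eta_j,\dots,\eta_L$ be the labels of these steps. Put $\gamma_h=\gamma$ when $h-j$ is even, and $\gamma_h=\delta$ otherwise. Then
$$\sum_{h=j}^L\varphi_h(\eta_h)=\sum_{h=j}^L\varphi_h(\gamma_h).$$
The first two coordinates show that $\eta_h-\gamma_h$ sums to zero over the odd $h$, and also over the even $h$. Since $\gamma_h$ is constant on each of these classes, $\sum_h\gamma_h(\eta_h-\gamma_h)=0$. The third coordinate gives $\sum_h(\eta_h^2-\gamma_h^2)=0$. Therefore
$$\sum_h(\eta_h-\gamma_h)^2=\sum_h(\eta_h^2-\gamma_h^2)-2\sum_h\gamma_h(\eta_h-\gamma_h)=0.$$
So $\eta_j=\gamma$, and the step of level $j$ on the path is $e$. ∎

**Proof of Lemma 12.**

(a) By E1, $\sigma\le'e\le'\tau$ for every step $e$. Suppose $e\le'u$ with $u$ upstream. If $u=\sigma$, this gives a directed cycle. Otherwise $\sigma\le'u$, contrary to E2. The argument for downstream variables is symmetric, with $\tau$ in place of $\sigma$.

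(b) Let $e$ and $e'$ have levels $j$ and $j'$, and $c$-th coordinates $q$ and $q'$. By E1, $\sigma_{j,c,q}\le'e\le'e'\le'\tau_{j',c,q'}$. By E3, $\mathcal S$ has a directed path from $\sigma_{j,c,q}$ to $\tau_{j',c,q'}$. Levels increase along route edges, so $j\le j'$. If $j=j'$, the path contains exactly one step, so $q=q'$. This would hold for all four coordinates and give $e=e'$. Hence $j<j'$. ∎
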